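# A Short Proof of the LEVER Generalization Bound by Random Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEVER theorem of Buvanesh et al. (2024) bounds the risk of a classifier trained on a mixture of sampled labels and teacher estimates, and identifies the mixture that balances label variance against teacher bias. Its published proof imports a uniform empirical Bernstein inequality, which rests on Bennett's inequality and on concentration for self-bounding functions. This paper gives a self-contained proof whose only tail estimates are Markov's inequality and Hoeffding's bound for random signs. When paired observations are swapped at random, both the difference of the two sample means and the difference of the two sample variances are sums of random signs. A few lines then give the required variance-sensitive bound, and the mixed objective follows by averaging its two endpoints. The result has explicit constants, holds for all classifiers and mixing weights at once, and allows the teacher to depend on the student's sample.

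## 1 Introduction

An extreme classifier learns a separate linear predictor for each of a very large number of labels. Most labels have few positive examples, so randomness in the observed labels matters greatly. LEVER (Buvanesh et al., 2024) reduces this randomness by giving weight $\lambda$ to the observed labels and weight $1-\lambda$ to a teacher's relevance estimates. Its main guarantee, Theorem 2 of that paper, bounds the generalization gap at the best $\lambda$ by a quantity of order $\sqrt{a-ac^2/b^2}+c$, plus a lower-order remainder. Here $a$, $b$ and $c$ measure input variance, label variance and teacher error. Theorem 1 of that paper is the underlying bound without a teacher.

The probabilistic work behind both theorems lies in a citation. They invoke Proposition 2 of Menon et al. (2021), which invokes Theorem 6 of Maurer & Pontil (2009). That theorem is proved in five stages:

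1. a concentration theorem for self-bounding functions, taken from Maurer (2006);
2. a fourth-moment inequality showing that the sample variance is self-bounding;
3. two-sided confidence bounds for the standard deviation;
4. an empirical Bernstein bound for non-identically distributed variables, using Bennett's inequality;
5. a double-sample argument.

The outcome involves the sample variance, so a further comparison is needed to reach the population variance in the LEVER theorems.

This paper replaces the first four stages, and that comparison, by one short lemma. If the coordinates of $u,v\in\mathbb R^N$ are swapped at random, then $u+v$ does not change and $v-u$ acquires random signs. The difference of the sample variances of $u$ and $v$ is bilinear in these two vectors, so it is linear in the signs. The elementary bound that controls the means therefore controls the variances too.

One point about the statement needs care. Buvanesh et al. derive their Theorem 2 in $\mathcal O(\cdot)$ form (their Eq. 24) but omit the $\mathcal O$ when displaying it. The constant-free display is false. We prove the $\mathcal O(\cdot)$ form with explicit constants and no additional logarithm.

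The contributions are as follows: *1*. A swap inequality that gives a uniform Bernstein bound with the population variance (Sec. 3.2). *2*. A complete proof of both LEVER generalization theorems, uniformly in the mixing weight and the teacher (Sec. 3.3). *3*. Examples showing why the printed statement has to be made precise (Sec. 4).

## 2 Related Work

### 2.1 Label Variance and Distillation

Menon et al. (2021) explained the benefit of distillation by the smaller variance of a loss evaluated at the true class probabilities. Buvanesh et al. (2024) carried this view to weighted one-vs-all losses. The variance decomposition, the mixed objective and the formula for $\lambda$ used below are theirs. Their proof applies a concentration bound to the mixed loss, which requires $\lambda$ and the teacher to be fixed before the sample is drawn. In our proof, both enter only after the probabilistic argument is over.

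### 2.2 Variance-Sensitive Uniform Bounds

**Concentration of Nonlinear Functionals**: Maurer & Pontil (2009) is the closest earlier work. Our Lemma 2 follows their way of passing a nonlinear statistic through a sup-norm cover, within the double-sample method of Vapnik & Chervonenkis (1971). Their bound has better constants and uses an observable variance. Another route uses Talagrand's inequality and peeling, as in Duchi & Namkoong (2019).

**Symmetrization**: Panchenko (2003) normalizes the symmetrized process by $\|v-u\|$, as we do in our first step. His uniform bounds contain the sum of the population and sample variances. Portier (2026) gives elementary bounds for VC-subgraph classes, normalized by the mean rather than the variance. Li et al. (2026, Lemma 21) prove a uniform Bernstein inequality by swaps at a fixed tuning parameter, which they then optimize over a grid. Our argument has no tuning parameter or grid.

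**Comparing Two Samples**: Comparing uncentred empirical norms through the difference of their squares is a classical device (Pollard, 1984, Ch. II; Györfi et al., 2002, Ch. 11). Writing a difference of variances as the covariance of a sum and a difference is the basis of the test of Pitman (1939) and Morgan (1939). Our contribution is to combine these devices in Lemma 1, so that the variance of the training sample drops out of the bound.

## 3 Random Swaps: An Elementary Route to the LEVER Bounds

This section fixes the setting and states two lemmas, followed by the two theorems. All four are proved in Sec. A without appeal to outside results.

### 3.1 Preliminaries

Let $(\mathbf x_i,y_i)_{i=1}^N$ be independent copies of $(\mathbf x,y)\in\mathcal X\times\{0,1\}$, where $\mathcal X$ lies in a Euclidean ball $\|\mathbf x\|\le B$. Classifiers satisfy $\|\mathbf w\|\le W$. Put $p_x=\mathbb P(y=1\mid\mathbf x)$, and let $S$ satisfy $\mathbb E[p_x]\le S/N$. The mean label variance is then

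$$\nu=\mathbb E_{\mathbf x}\big[\mathbb V[y\mid \mathbf x]\big]=\mathbb E[p_x(1-p_x)]\le S/N. \tag{1}$$

For a target $q\in[0,1]$ and a weight $C\ge1$, the loss is

$$\mathcal L(q,\mathbf w^\top\mathbf x)=Cq\,f(1,\mathbf w^\top\mathbf x)+(1-q)\,f(0,\mathbf w^\top\mathbf x),$$

where $f(0,\cdot)$ and $f(1,\cdot)$ are nonnegative and $L$-Lipschitz. Define

$$f_0=\max\{f(0,0),f(1,0)\},\qquad \rho=1+\frac{f_0}{LWB},\qquad K=\rho\,CLWB.$$

The loss is affine in $q$, and its values at $q=0$ and $q=1$ lie in $[0,K]$. Hence

$$0\le\mathcal L\le K,\qquad |\mathcal L(q,\mathbf w^\top\mathbf x)-\mathcal L(q',\mathbf w^\top\mathbf x)|\le K|q-q'|. \tag{2}$$

Buvanesh et al. absorb $\rho$ into their $\mathcal O$ (their Eqs. 15–16), and their remainder term suppresses the range $K$. We display both.

The population risk, empirical risk and input variance are

$$\mathbf R(\mathbf w)=\mathbb E\,\mathcal L(y,\mathbf w^\top\mathbf x)=\mathbb E\,\mathcal L(p_x,\mathbf w^\top\mathbf x),$$

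$$\hat{\mathbf R}(\mathbf w)=\frac1N\sum_i\mathcal L(y_i,\mathbf w^\top\mathbf x_i),\qquad V_x=V_x(\mathbf w)=\mathbb V\big[\mathcal L(p_x,\mathbf w^\top\mathbf x)\big].$$

As in Menon et al. (2021), the uniform covering number $\mathcal M_N$ is the least number of sup-norm balls of radius $1/N$ that suffices to cover the loss vectors of all classifiers, on any $2N$ points of $\mathcal X\times\{0,1\}$. For $\delta\in(0,1)$ put

$$t=\log(\mathcal M_N/\delta),\qquad \Delta=20(K+1)\,t/N.$$

We assume $t\ge\log2$. This excludes only the case $\mathcal M_N=1$, $\delta>1/2$, in which the bound can fail (Sec. 4).

### 3.2 A Swap Inequality

For $u\in\mathbb R^N$, let $u^\circ$ be $u$ with its mean subtracted from every coordinate. The map $u\mapsto u^\circ$ is an orthogonal projection. For $r>0$, define

$$\Phi(u,v)=\sum_i(v_i-u_i)-2r\|v^\circ\|.$$

**Lemma 1.** *Fix $N$ pairs of numbers in $[0,K]$. Independently for each $i$, let $(u_i,v_i)$ be the $i$-th pair in uniformly random order. Then $\mathbb P\big(\Phi(u,v)>2Kr^2\big)\le2e^{-r^2/2}$.*

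Only the spread of $v$ appears in $\Phi$. In the application, $u$ holds the training losses and $v$ holds the losses on a fresh sample. The classifier is chosen without seeing the fresh sample, so Markov's inequality is enough to control $\|v^\circ\|$. This leads to the following bound.

**Lemma 2.** *Let $z_1,\dots,z_N$ be i.i.d., and let $\mathcal H$ be a countable class of measurable functions with values in $[0,K]$. Suppose that its value vectors on any $2N$ points can be covered by $M$ sup-norm balls of radius $1/N$. For $r\ge2$, with probability at least $1-4Me^{-r^2/2}$, every $h\in\mathcal H$ satisfies*

$$N\,\mathbb Eh-\sum_ih(z_i)\le5r\sqrt{N\,\mathbb Vh}+2(K+1)r^2. \tag{3}$$

### 3.3 LEVER Guarantees

The theorems are numbered as in Buvanesh et al. (2024).

**Theorem 1.** *With probability at least $1-\delta$, every classifier $\mathbf w$ satisfies*

$$\mathbf R(\mathbf w)\le\hat{\mathbf R}(\mathbf w)+16\rho\sqrt{V_x+\nu\,(CLWB)^2}\,\sqrt{t/N}+\Delta. \tag{4}$$

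A teacher with error $E$ is any list $\hat p_1,\dots,\hat p_N\in[0,1]$ with $|\hat p_i-p_{x_i}|\le E$ for all $i$. The LEVER objective is

$$\hat{\mathbf R}_\lambda(\mathbf w)=\frac\lambda N\sum_i\mathcal L(y_i,\mathbf w^\top\mathbf x_i)+\frac{1-\lambda}N\sum_i\mathcal L(\hat p_i,\mathbf w^\top\mathbf x_i),$$

and its three error parameters are

$$a=V_x\,\frac tN,\qquad b=\sqrt{St}\;\frac{CLWB}N,\qquad c=E\,CLWB.$$

**Theorem 2.** *With probability at least $1-\delta$, simultaneously for every classifier $\mathbf w$, every teacher with error $E$ and every $\lambda\in[0,1]$,*

$$\mathbf R(\mathbf w)\le\hat{\mathbf R}_\lambda(\mathbf w)+23\rho\Big(\sqrt{a+\lambda^2b^2}+(1-\lambda)c\Big)+\Delta. \tag{5}$$

*In particular, suppose the teacher error is small enough that $c<b$ and*

$$\lambda^*=\frac cb\sqrt{\frac a{b^2-c^2}}\le1 .$$

*Then, on the same event,*

$$\mathbf R(\mathbf w)\le\hat{\mathbf R}_{\lambda^*}(\mathbf w)+23\rho\left(\sqrt{a-a\frac{c^2}{b^2}}+c\right)+\Delta. \tag{6}$$

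Taking $\mathbf w$ to minimize the objective gives the LEVER theorem, in which the minimum is written $\hat{\mathbf R}_s$. If the teacher error is too large for (6), the bracket in (5) is smallest at $\lambda=1$, and (5) still applies.

Since (5) is increasing in $a$ and $b$, either may be replaced throughout by an upper bound. This covers the reading of $V_x$ as a supremum over classifiers, and also the larger $b$ printed in Eq. 21 of the source. Uniformity means that $\lambda$ may be tuned, and the teacher trained, on the student's own sample.

## 4 Why the Statement Must Be Made Precise

The printed form of the LEVER theorem is (6) with $23\rho$ replaced by $1$ and $\Delta$ replaced by $t/N$. It assumes a small teacher error without quantifying it, and its proof takes this to mean $c<b$. The next result accounts for the differences in our formulation. It is proved in Sec. B and is not used in proving the theorems.

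**Proposition 1.** *Even for the minimizer of the objective, and with $\rho=2$, the guarantee (6) becomes false under any one of the following changes:*

1. *replacing $23\rho$ by $1$;*
2. *replacing $\Delta$ by an absolute constant times $t/N$;*
3. *assuming only $c<b$, without $\lambda^*\le1$;*
4. *dropping the assumption $t\ge\log2$.*

*In cases 2–4, enlarging the numerical constants does not help.*

## 5 Conclusions

This paper proved the LEVER generalization theorems from first principles. Under random swaps, a difference of sample variances is a sum of random signs, which removes the need for any concentration theorem about nonlinear functions. The LEVER objective is affine in its mixing weight, which removes the need for a probabilistic analysis of the teacher. Lemmas 1 and 2 apply to any bounded loss class with a finite uniform covering number.

## A Theoretical Proofs

For independent uniform signs $\varepsilon_i$, a fixed $\alpha\in\mathbb R^N$ and $r>0$, the bound of Hoeffding (1963) reads

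$$\mathbb P\Big(\sum_i\varepsilon_i\alpha_i>r\|\alpha\|\Big)\le e^{-r^2/2}. \tag{7}$$

To see this, scale to $\|\alpha\|=1$ and apply Markov's inequality with $\mathbb E\,e^{r\sum_i\varepsilon_i\alpha_i}=\prod_i\cosh(r\alpha_i)\le e^{r^2/2}$.

**Lemma 1.** Under random swaps, $\Phi(u,v)\le2Kr^2$ with probability at least $1-2e^{-r^2/2}$.

*Proof.* Put $d=v-u$. The vector $u+v$ and the magnitudes $|d_i|\le K$ are not random, while the signs of the $d_i$ are independent and uniform. Also,

$$\|u^\circ\|^2-\|v^\circ\|^2=-\langle d,(u+v)^\circ\rangle .$$

Two applications of (7) therefore show that, with probability at least $1-2e^{-r^2/2}$,

$$\sum_id_i\le r\|d\|\qquad\text{and}\qquad\|u^\circ\|^2-\|v^\circ\|^2\le rK\|u^\circ+v^\circ\|. \tag{8}$$

Assume (8). We may also assume $\sum_id_i>0$, since otherwise $\Phi\le0$. As $\|d\|\le K\sqrt N$, the first inequality gives $\sum_id_i/\sqrt N\le rK$. As $\|u^\circ+v^\circ\|\le\|u^\circ\|+\|v^\circ\|$, the second gives $\|u^\circ\|\le\|v^\circ\|+rK$. Splitting $d$ into its centred and constant parts,

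$$\|d\|\le\|u^\circ\|+\|v^\circ\|+\frac{\sum_id_i}{\sqrt N}\le2\|v^\circ\|+2rK.$$

Hence $\sum_id_i\le r\|d\|\le2r\|v^\circ\|+2Kr^2$. $\square$

**Lemma 2.** With probability at least $1-4Me^{-r^2/2}$, inequality (3) holds for every $h\in\mathcal H$.

*Proof.* Draw an independent second sample $z'_1,\dots,z'_N$, and write $u_h=(h(z_i))_i$ and $v_h=(h(z'_i))_i$. Let $A$ be the event that $\Phi(u_h,v_h)>2(K+1)r^2$ for some $h\in\mathcal H$. It suffices to show

$$\tfrac12\,\mathbb P\big(\text{some }h\text{ violates (3)}\big)\le\mathbb P(A)\le2Me^{-r^2/2}.$$

For the left inequality, fix a first sample and a function $h$ that violates (3) on it. Put

$$T=\Big|\sum_ih(z'_i)-N\,\mathbb Eh\Big|+2r\|v_h^\circ\|.$$

The absolute value and the norm each have second moment at most $N\,\mathbb Vh$. Thus $\mathbb ET\le(1+2r)\sqrt{N\,\mathbb Vh}\le\frac52r\sqrt{N\,\mathbb Vh}$. By Markov's inequality, $T\le5r\sqrt{N\,\mathbb Vh}$ with probability at least $1/2$. In that case $A$ occurs, because

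$$\Phi(u_h,v_h)\ge N\,\mathbb Eh-\sum_ih(z_i)-T>2(K+1)r^2.$$

For the right inequality, swap each pair $(z_i,z'_i)$ independently with probability $1/2$. This preserves $\mathbb P(A)$. Condition on the $2N$ points before the swaps, and choose a cover with at most $M$ centres, clipped to $[0,K]^{2N}$. Swap the coordinates of the centres along with the points. Moving every coordinate by at most $1/N$ changes $\Phi$ by at most $2+2r/\sqrt N\le2r^2$. So if $A$ occurs, some swapped centre has $\Phi>2Kr^2$. Lemma 1 and a union bound finish the proof. $\square$

**Theorems 1 and 2.** With probability at least $1-\delta$, inequalities (4), (5) and (6) hold in their stated ranges.

*Proof.* Let $\mathcal H$ consist of the functions $\mathcal L(y,\mathbf w^\top\mathbf x)$ and $\mathcal L(p_x,\mathbf w^\top\mathbf x)$ of $z=(\mathbf x,y)$, for $\mathbf w$ in a countable dense subset of the ball. On any $2N$ points, the first family needs at most $\mathcal M_N$ centres. For the second, take one cover with all labels set to $1$ and another with all labels set to $0$. Combining their centres coordinatewise, with weights $p_{x_i}$ and $1-p_{x_i}$, gives a cover with at most $\mathcal M_N^2$ centres.

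Apply Lemma 2 with $M=2\mathcal M_N^2$ and $r^2=10t>4$. The failure probability is at most

$$8\mathcal M_N^2e^{-5t}=8e^{-3t}\delta^2\le\delta.$$

The conclusion extends to all $\mathbf w$ by continuity, and the rest of the proof is deterministic.

Both functions associated with $\mathbf w$ have mean $\mathbf R(\mathbf w)$. The second has variance $V_x$. By the law of total variance and (2), the first has variance at most $V_x+K^2\nu$. Since $5\sqrt{10}<16$, inequality (3) gives

$$\mathbf R(\mathbf w)\le\hat{\mathbf R}(\mathbf w)+16\sqrt{(V_x+K^2\nu)\,t/N}+\Delta, \tag{9}$$

$$\mathbf R(\mathbf w)\le\frac1N\sum_i\mathcal L(p_{x_i},\mathbf w^\top\mathbf x_i)+16\sqrt a+\Delta. \tag{10}$$

As $K=\rho\,CLWB$ and $\rho\ge1$, inequality (9) proves Theorem 1.

In (9), we have $K^2\nu t/N\le\rho^2b^2$ by (1). In (10), replacing each $p_{x_i}$ by $\hat p_i$ costs at most $KE=\rho c$ by (2). Adding the two inequalities with weights $\lambda$ and $1-\lambda$ yields

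$$\mathbf R(\mathbf w)\le\hat{\mathbf R}_\lambda(\mathbf w)+16\rho\big(\sqrt a+\lambda b\big)+\rho(1-\lambda)c+\Delta.$$

This implies (5), because $\sqrt a+\lambda b\le\sqrt2\sqrt{a+\lambda^2b^2}$ and $16\sqrt2<23$. Finally, at $\lambda=\lambda^*$,

$$\sqrt{a+\lambda^2b^2}-\lambda c=\Big(b-\frac{c^2}b\Big)\sqrt{\frac a{b^2-c^2}}=\sqrt{a-a\frac{c^2}{b^2}},$$

which gives (6). $\square$

## B Counterexample Details

*Proof of Proposition 1.* Work in dimension one with $B=W=1$. Let $y$ be independent of $x$, with $p_x=1/10$, $S=N/10$ and $C=10$. Use the scaled hinge loss $f(1,s)=L(1-s)_+$, $f(0,s)=L(1+s)_+$. Then $\rho=2$, and a grid of values of $w$ shows that $\mathcal M_N\le\lceil10LN\rceil$. Moreover,

$$\mathcal L(p_x,wx)=\frac L{10}(19-wx),\qquad V_x(\pm1)=\frac{L^2}{100}\,\mathbb V[x].$$

In cases 1, 2 and 4 the teacher is exact, so $c=\lambda^*=0$. If the sample mean $\bar x$ is nonzero, the minimizer is $w=\operatorname{sign}\bar x$, and its generalization gap is $Lw(\bar x-\mathbb Ex)/10$.

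*Case 1.* Let $L=1$, let $x$ be uniform on $\{\pm1\}$, and take $\delta=e^{-\sqrt N}$ with $N\to\infty$. Then $t=(1+o(1))\sqrt N$, and the modified bound asserts $|\bar x|\le(1+o(1))N^{-1/4}$. By Stirling's formula, $\mathbb P(\bar x>1.1N^{-1/4})=e^{-(0.605+o(1))\sqrt N}$, which exceeds $\delta$ for large $N$.

*Case 2.* Fix $N$, and let $x\in\{0,1\}$ with $\mathbb P(x=1)=L^{-2}=2\delta$. As $L\to\infty$, we have $V_x\le1$ and $t=\mathcal O(\log L)$, so the modified bound on the gap is $\mathcal O(\log L)$. On the event $x_1=1$, which has probability $2\delta$, the gap is at least $L(1/N-L^{-2})/10$.

*Case 3.* Let $N=1$, $L=1/10$ and $\delta=1/2$, with $x$ uniform on $\{\pm1\}$. Take $\hat p_1=1/10+E$, and let $c=E$ increase to $b=\sqrt{(\log2)/10}$. The objective is affine in $w$, so it has a minimizer in $\{\pm1\}$. There $a$ is a fixed positive number, and hence $\lambda^*\to\infty$. On the event $y_1=0$, which has probability $9/10$,

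$$\min_w\hat{\mathbf R}_{\lambda^*}(w)\le\hat{\mathbf R}_{\lambda^*}(0)=L\big(1+9(1-\lambda^*)\hat p_1\big)\to-\infty.$$

The other terms of (6) stay bounded, whereas $\mathbf R\ge0$.

*Case 4.* Take $N$, $L$ and $x$ as in case 3, so that $\mathcal M_N=1$. With an exact teacher, the gap equals $1/100$ for every sample. The bound on the gap tends to $0$ as $\delta\to1$. $\square$
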